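\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}

\title{Federated Learning Aggregation without Convexity:\\
Sharp Thresholds under the Polyak--\L{}ojasiewicz Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Ben Mansour, Carenini, Duplessis and Naccache bounded the error of federated learning when the server multiplies each client's weight by a factor in $[\pi,\Pi]$. They assumed strongly convex clients with bounded gradients, and asked for a version under the Polyak--\L{}ojasiewicz (PL) inequality. We prove such a version and determine its range of validity. Let the clients be $L$-smooth and $\ell$-weakly convex, and let only their average be $\mu$-PL. If $1/\pi-1/\Pi<\mu/\ell$, then for every $L$ the last model has error $O(1/T)$ plus a multiple of the heterogeneity. This threshold is exact: beyond it, two clients with a common minimizer can be trapped by constant weights. For finite large $L/\mu$, the critical value of $\Pi/\pi-1$ has order $\max\{\mu/\ell,\sqrt{\mu/L}\}$. For bounded weight ratios, we also determine the worst-case limiting error up to constants, outside a constant-factor window around the threshold.
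\end{abstract}

\section{Introduction}
Federated learning trains one model on data that remain with many clients \cite{mcmahan}. The server often favours some clients, for example those with a large current loss. With strongly convex losses this causes a bounded error, which vanishes if the clients share a minimizer. With non-convex losses it can create bad local minima that the true objective does not have. We ask how much reweighting is safe.

\paragraph{Federated learning protocol}
In each of $T$ rounds, the server broadcasts its model to $N$ clients. Each client runs $E$ stochastic gradient steps on its own loss $F_i$, and the server averages the results with coefficients $\alpha_t^i$. The objective is $F=\sum_i p_iF_i$, and FedAvg is the choice $\alpha_t^i=p_i$.

\paragraph{Model aggregation}
Cho, Wang and Joshi \cite{cho} analysed biased client selection. Ben Mansour et al.\ \cite{source,followup} adapted the analysis to aggregation coefficients. For $L$-smooth, $\mu$-strongly convex clients with bounded gradients, they obtain an $O(1/T)$ term plus the error
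\begin{equation}\label{old}
\tfrac83\,\kappa\,\Gamma\,(\tilde\rho/\overline\rho-1)\le\tfrac83\,\kappa\,\Gamma\,(\Pi/\pi-1).
\end{equation}
Here $\kappa=L/\mu$, $\Gamma$ is the heterogeneity, $\overline\rho$ and $\tilde\rho$ are weighting skews, and $\pi\le\alpha_t^i/p_i\le\Pi$. Morishita \cite{morishita} bounds the error due to misspecified weights, also for a strongly convex objective.

Under the PL inequality \cite{karimi}, the closest results we know concern biased gradients \cite{ajalloeian,zoo} and Byzantine clients \cite{allouah,ruan}. In particular, Allouah et al.\ \cite{allouah} show that heterogeneity lowers the breakdown point of robust learning. Such arguments compare the update with $\nabla F$ and prove that $F$ decreases. Applied to reweighting, they need $\Pi/\pi-1=O(\kappa^{-1/2})$, even for nearly convex clients.

\paragraph{Our contribution}
We settle the PL question raised in the conclusion of \cite{source}. We remove both convexity and bounded gradients from its main theorem, under a condition on the weights that does not involve $L$ (Theorem~\ref{main} and Corollary~\ref{cor}). For instance, if the clients have curvature at least $-\mu$, every ratio $\Pi/\pi<2$ is safe, whatever $\kappa$ is. We prove that the condition is exact and find the order of the critical ratio for finite $\kappa$ (Theorem~\ref{threshold}). We then give matching bounds on the error (Theorem~\ref{order}).

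Our Lyapunov function is a Moreau envelope, following Davis and Drusvyatskiy \cite{davis}. We reach the last model by shrinking the envelope parameter. This is a form of the moving comparison point of Zamani and Glineur \cite{zamani}, and envelopes are used for last-iterate bounds in \cite{condat,ou}. A varying envelope is used under PL in \cite{exactpl}. One of our examples spends a new coordinate at each stage, as in \cite{harvey,zamani}.

\section{Analysis of aggregation algorithms under the PL inequality}
This section states the results. All proofs are in the appendix.

\subsection{Framework of the analysis}
The index $t$ counts rounds, and the $p_i>0$ sum to one. The protocol is
\[
w_{t,0}^i=w_t,\qquad w_{t,k+1}^i=w_{t,k}^i-\eta_t\,g_i(w_{t,k}^i),\qquad w_{t+1}=\sum_i\alpha_t^i\,w_{t,E}^i .
\]
The coefficients may depend in any way on the history before round $t$, and $\Ex_t$ denotes expectation given that history. They satisfy
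\begin{equation}\label{weights}
\sum_i\alpha_t^i=1,\qquad \pi p_i\le\alpha_t^i\le\Pi p_i,\qquad 0<\pi\le1\le\Pi .
\end{equation}
We write $h_t=E\eta_t$ and $F_\alpha=\sum_i\alpha^iF_i$.

\subsection{Assumptions of the analysis}\label{ass}
The $F_i$ are differentiable functions on a Euclidean space, with finite infima $F_i^\star$. Put $F^\star=\inf F$ and $\Delta=F-F^\star$. Fix $L\ge\mu>0$ and $\ell\ge0$.
\begin{assumption}[$L$-smoothness]
$F_i(v)\le F_i(w)+\ip{\nabla F_i(w)}{v-w}+\frac L2\nm{v-w}^2$ for all $i,v,w$.
\end{assumption}
\begin{assumption}[$\ell$-weak convexity]\label{weak}
$F_i(v)\ge F_i(w)+\ip{\nabla F_i(w)}{v-w}-\frac\ell2\nm{v-w}^2$ for all $i,v,w$.
\end{assumption}
\begin{assumption}[PL inequality for the average]
$\nm{\nabla F(w)}^2\ge2\mu\Delta(w)$ for all $w$.
\end{assumption}
\begin{assumption}[Bounded variance]
Given the past, $g_i(w)$ has mean $\nabla F_i(w)$ and variance at most $\sigma^2$.
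\end{assumption}
\begin{remark}
The setting of \cite{source} is covered with $\ell=0$. Any client with an $L$-Lipschitz gradient satisfies Assumption~\ref{weak} with $\ell=L$. We use two standard consequences of the assumptions: $\nabla F_i$ is $\Lambda$-Lipschitz with $\Lambda=\max\{L,\ell\}$, and $\nm{\nabla F_i}^2\le2L(F_i-F_i^\star)$. Both also hold for $F$.
\end{remark}

\subsection{Preliminaries}
As in \cite{cho,source}, the \emph{heterogeneity} is $\Gamma=F^\star-\sum_ip_iF_i^\star$. Put $f=\sum_ip_i(F_i-F_i^\star)=\Delta+\Gamma$ and
\[
\kappa=\frac L\mu,\qquad R=\frac\Pi\pi,\qquad\theta=\frac{R-1}{R+1},\qquad\bar\pi=\frac{\Pi+\pi}2,\qquad
\tau=\frac\ell\mu\Bigl(\frac1\pi-\frac1\Pi\Bigr).
\]
A schedule is \emph{admissible} if $0<h_t\le1/(2\Lambda)$, $h_t\to0$ and $\sum_th_t=\infty$. The Moreau envelope is
\[
M_\lambda(w)=\min_z\Bigl\{\Delta(z)+\frac{\nm{w-z}^2}{2\lambda}\Bigr\}\quad(\lambda>0),\qquad M_0=\Delta .
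\]
Given $w$ and $\lambda$, let $z$ be any minimizer ($z=w$ if $\lambda=0$) and let $g=\nabla F(z)$. Then $w-z=\lambda g$ and $M_\lambda(w)=\Delta(z)+\frac\lambda2\nm g^2$. We do not need $z$ to be unique. This matters because the exact threshold is reached with $\lambda>1/\ell$.

\begin{lemma}\label{env}
For all $\lambda,\lambda'\ge0$ and all $v,w$,
\begin{gather}
M_{\lambda'}(w+v)\le M_\lambda(w)+\ip gv+\tfrac{\lambda-\lambda'}2\nm g^2+\tfrac L2\nm{v+(\lambda-\lambda')g}^2,\label{e1}\\
\nm g^2\ge\frac{2\mu}{1+\lambda\mu}M_\lambda(w),\qquad(1+\lambda\mu)M_\lambda(w)\le\Delta(w)\le(2+\lambda L)M_\lambda(w).\label{e2}
\end{gather}
\end{lemma}

\begin{lemma}\label{round}
Let $h_t\le1/(2\Lambda)$, $\lambda'\ge0$ and $0\le\lambda-\lambda'\le2\Pi h_t$. Put $\Xi(w)=15\Pi\Lambda\,(2\Pi Lf(w)+\sigma^2/E)$. With $g$ taken at $(w_t,\lambda)$,
\[
\Ex_tM_{\lambda'}(w_{t+1})\le M_\lambda(w_t)-h_t\ip g{\nabla F_{\alpha_t}(w_t)}+\tfrac{\lambda-\lambda'}2\nm g^2+h_t^2\,\Xi(w_t).
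\]
\end{lemma}

\begin{lemma}\label{drift}
Let $\alpha$ satisfy \eqref{weights}, and put $d=\nabla F_\alpha(w)$ and $M=M_\lambda(w)$. Then
\begin{align}
\ip gd&\ge\bar\pi\bigl[\tfrac12\nm g^2-\theta^2L(M+\Gamma)\bigr]-\lambda\ell\nm g^2&&\text{if }\lambda\ge0,\label{d1}\\
\ip gd&\ge2\bar\pi\bigl[\tfrac12\nm g^2-\tfrac\theta\lambda(M+\Gamma)\bigr]-\lambda\ell\nm g^2&&\text{if }\lambda>0,\label{d2}\\
\ip gd&\ge\pi\mu(1-\tau)M-\tfrac{\Pi-\pi}\lambda\Gamma&&\text{if }\lambda>0,\ \lambda\mu\ge R-1,\ \lambda\ell\le\Pi.\label{d3}
\end{align}
\end{lemma}

\subsection{Main theorems and corollary}
The first theorem replaces the one-step inequality of \cite[Theorem 1]{source}.

\begin{theorem}\label{main}
Under the assumptions of Section~\ref{ass}, let $h_t\le1/(2\Lambda)$.

(a) We have
\[
\Ex_t\Delta(w_{t+1})\le\bigl(1-h_t\bar\pi\mu(1-\theta^2\kappa)\bigr)\Delta(w_t)+h_t^2\,\Xi(w_t)+h_t\bar\pi\theta^2L\,\Gamma .
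\]

(b) For every $\lambda>0$ with $\lambda\mu\ge R-1$ and $\lambda\ell\le\Pi$,
\[
\Ex_tM_\lambda(w_{t+1})\le\bigl(1-h_t\pi\mu(1-\tau)\bigr)M_\lambda(w_t)+h_t^2\,\Xi(w_t)+h_t\frac{\Pi-\pi}\lambda\,\Gamma .
\]
Such a $\lambda$ exists exactly when $\tau\le1$.
\end{theorem}

Part (a) is the usual biased-gradient argument \cite{ajalloeian}, and we claim no novelty for it. The new estimate is (b), whose terms of order $h_t$ do not contain $L$.

\begin{corollary}\label{cor}
Suppose that one of the following cases holds.

(a) $\theta^2\kappa<1$. Put $a=\bar\pi\mu(1-\theta^2\kappa)$ and $\mathcal E=\dfrac{\theta^2\kappa}{1-\theta^2\kappa}$.

(b) $\tau<1<R$. Put $a=\pi\mu(1-\tau)$, $u=\max\{\theta,\tau\}$ and
\[
\mathcal E=e^{4\tau/u}\Bigl[\Bigl(1+\frac u{1-\tau}\Bigr)\bigl(1+e(R-1)\kappa\bigr)^\theta-1\Bigr].
\]
Then $\limsup_T\Ex\Delta(w_T)\le\mathcal E\Gamma$ for every admissible schedule. For $h_t=4/(a(t+\gamma))$ and every $T$,
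\[
\Ex F(w_T)-F^\star\le\frac V{T+\gamma}+\mathcal E\,\Gamma .
\]
The constants $\gamma$ and $V$ are given in \eqref{consts}. They do not depend on $N$ or on the dimension.
\end{corollary}

To state the converses, fix any $E$ and any admissible schedule. Let $\W=\W(L,\ell,\mu,R)$ be the supremum of $\limsup_T\Ex\Delta(w_T)$ over all instances with $\Gamma\le1$, all starting points, and all coefficients satisfying \eqref{weights} with $\Pi/\pi\le R$. Replacing $F_i$ by $s^2F_i(\cdot/s)$ shows that the worst error for heterogeneity at most $\Gamma>0$ is $\W\Gamma$. The \emph{critical ratio} is $R^\star=\sup\{R:\W<\infty\}$. Since $\tau\le(R-1)\ell/\mu$, Corollary~\ref{cor} gives
\begin{equation}\label{safe}
R^\star-1\ge\max\Bigl\{\frac\mu\ell,\ \frac2{\sqrt\kappa-1}\Bigr\}.
\end{equation}
Each of the two terms is exact in one regime, and their maximum has the right order in general. Below, $c$ and $C$ denote positive absolute constants.

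\begin{theorem}\label{threshold}
(i) Let $\pi<1<\Pi$ and $\ell,\mu$ be such that $\tau>1$. For some $L$, there are two clients on $\mathbb R^2$ with $\Gamma=\sigma=0$, and constant coefficients satisfying \eqref{weights}, with the following property. For every $E$ and every admissible schedule, some starting point gives $\lim_T\Delta(w_T)>0$. In particular, $R^\star\to1+\mu/\ell$ as $L\to\infty$.

(ii) If $\kappa\ge4$ and $\ell\ge3L$, then $\W=\theta^2\kappa/(1-\theta^2\kappa)$ when $\theta^2\kappa<1$, and $\W=\infty$ otherwise.

(iii) If $\kappa\ge C$, then $R^\star-1\le C\max\{\mu/\ell,\kappa^{-1/2}\}$ for every $\ell>0$.
\end{theorem}

\begin{theorem}\label{order}
Let $\omega=\min\{\theta\ell/\mu,\ \theta^2\kappa\}$ and $\Psi=(1+\theta\kappa)^\theta-1$. If $\omega\ge C$, then $\W=\infty$. If $\omega\le1/(4R)$, then
\[
c\,(\omega+\Psi)\le\W\le CR\,(\omega+\Psi).
\]
The lower bound holds for all values of the parameters.
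\end{theorem}

\subsection{Algorithmic consequences of the main results}
\subsubsection{Error-free case}
Let $\Gamma=0$. In \cite{source}, the error term then vanishes for every strategy. Under PL, every strategy with $\tau<1$ still converges to the optimal value at rate $O(1/T)$. For each pair $\pi<1<\Pi$ with $\tau>1$, convergence can fail. The failure occurs at a strict local minimum of $F_\alpha$, so it is not caused by an unstable stationary point.

\subsubsection{General case}
For bounded $R$, Theorem~\ref{order} splits the error into two parts. The part $\Psi\Gamma$ is already present with convex clients, and $\omega\Gamma$ is the cost of non-convexity. Under the assumptions of \cite{source} we have $\tau=0$, so Corollary~\ref{cor} applies to all $\pi>0$. For fixed weight bounds its error grows like $\kappa^\theta$ with $\theta<1$, whereas \eqref{old} grows like $\kappa$. For fixed $\kappa$ it is quadratic in $R-1$ as $R\to1$, whereas the right side of \eqref{old} is linear.

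\section{Strategies}
\subsection{Pure strategies}
Consider FedSoftWorse and FedSoftBetter \cite{source} with scores clipped at $B$ and temperature $\mathsf T$, that is,
$\alpha_t^i\propto p_i\exp(\pm\min\{F_i(w_t)-F_i^\star,B\}/\mathsf T)$.
They satisfy \eqref{weights} with $\Pi=1/\pi=e^{B/\mathsf T}$. Corollary~\ref{cor} therefore applies whenever $2\sinh(B/\mathsf T)<\mu/\ell$, for any $L$.

\subsection{Hybrid strategies}
Mix an arbitrary strategy $\beta_t$ with FedAvg by taking $\alpha_t=\pi p+(1-\pi)\beta_t$, where $0<\pi<1$. If $\pi\ge\ell/\mu$, then $\tau<1$ for every finite $\Pi$. If $\pi<\ell/\mu$, then Theorem~\ref{threshold}(i) with a large $\Pi$ gives a failing mixture. So for $0<\ell<\mu$, the smallest share of FedAvg that is safe on all instances is exactly $\ell/\mu$.

Suppose instead that the weight bounds are annealed to $1$. Applying Corollary~\ref{cor}(a) from later and later rounds gives $\Ex\Delta(w_T)\to0$ for every $\ell$ and every admissible schedule.

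\section{Conclusion and discussion}
\paragraph{Contribution}
The guarantee of \cite{source} extends to non-convex clients with a PL average. It holds for all smoothness constants when $1/\pi-1/\Pi<\mu/\ell$, and it can fail when the inequality is reversed.

\paragraph{Limitation}
The constant $V$ is not optimized and can exceed that of \cite{source}. Our bounds use $\pi$ and $\Pi$, so the skew-dependent left side of \eqref{old} can be smaller on a particular strongly convex run. The coefficients may not depend on the noise of the current round. The lower bounds concern this protocol and the class of Section~\ref{ass}.

\paragraph{Further work}
We leave open the boundary case $\tau=1$, the exact value of $R^\star$ between the regimes (i) and (ii) of Theorem~\ref{threshold}, and the factor $R$ in Theorem~\ref{order}.

\appendix
\section{Complete version of the proofs}
Symbols introduced inside a proof or an example are local to it.

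\subsection{Proof of the preliminary lemmas}
\begin{proof}[Proof of Lemma~\ref{env}]
Let $z'=z+v+(\lambda-\lambda')g$. Then $w+v-z'=\lambda'g$, so $M_{\lambda'}(w+v)\le\Delta(z')+\frac{\lambda'}2\nm g^2$. Smoothness at $z$ gives \eqref{e1}.

The PL inequality at $z$ gives $M_\lambda(w)\le(\frac1{2\mu}+\frac\lambda2)\nm g^2$, which is the first claim of \eqref{e2}. Smoothness gives $\Delta(w)\le\Delta(z)+(2+\lambda L)\frac\lambda2\nm g^2$, which implies the last claim.

For the middle claim, take $v=0$ in \eqref{e1}. Since $\nm g^2\le2L\Delta(z)\le2L\Delta(w)$, the map $\lambda\mapsto M_\lambda(w)$ is locally Lipschitz on $[0,\infty)$. Its upper right derivative is at most $-\frac12\nm g^2\le-\frac\mu{1+\lambda\mu}M_\lambda(w)$. Hence $(1+\lambda\mu)M_\lambda(w)$ is nonincreasing.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{round}]
Condition on the history and drop $t$ from $h_t,\alpha_t,w_t$. Let $D_i^2=\max_{k\le E}\Ex_t\nm{w_{t,k}^i-w}^2$ and $G^2=2\Pi Lf(w)+\sigma^2/E$. The noise terms of one client are orthogonal, so Minkowski's inequality gives
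\[
D_i\le h\nm{\nabla F_i(w)}+h\Lambda D_i+h\sigma/\sqrt E .
\]
Thus $\sum_i\alpha^iD_i^2\le8h^2G^2$. For $v=w_{t+1}-w$ it follows that
\[
\Ex_t\nm v^2\le8h^2G^2,\qquad\nm{\Ex_tv+h\nabla F_\alpha(w)}\le h\Lambda\sum_i\alpha^iD_i\le3\Lambda h^2G .
\]
Also $\nm g^2\le2L\Delta(w)\le G^2/\Pi$. Take the expectation of \eqref{e1}. The remainder is at most $3\Lambda h^2G^2+L(8+4\Pi)h^2G^2\le h^2\Xi(w)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{drift}]
Since $|\alpha^i-\bar\pi p_i|\le\bar\pi\theta p_i$, we have $\nm{\nabla F_\alpha(z)-\bar\pi g}\le\bar\pi\theta\sqrt{2Lf(z)}$. Weak convexity gives $\ip g{d-\nabla F_\alpha(z)}\ge-\lambda\ell\nm g^2$. Young's inequality and $f(z)\le M+\Gamma$ now give \eqref{d1}.

Put $q=\frac\lambda2\nm g^2$, so that $f(z)=M+\Gamma-q$. Apply Assumption~\ref{weak} to the nonnegative functions $F_i-F_i^\star$ and sum with weights $\alpha^i$:
\begin{equation}\label{key}
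\lambda\ip gd\ge\pi f(w)-\Pi f(z)-\lambda\ell q .
\end{equation}
Weak convexity at $z$ gives $f(w)\ge f(z)+2q-\lambda\ell q$. So the right side of \eqref{key} is at least $(\Pi+\pi)q-(\Pi-\pi)(M+\Gamma)-2\lambda\ell q$. This proves \eqref{d2}.

Finally, let $\lambda\mu\ge R-1$ and $\lambda\ell\le\Pi$. By \eqref{e2}, $q\ge\frac{\lambda\mu}{1+\lambda\mu}M\ge(1-\pi/\Pi)M$. Hence \eqref{key} and \eqref{e2} give
\begin{align*}
\lambda\ip gd+(\Pi-\pi)\Gamma&\ge\pi\Delta(w)-\Pi M+(\Pi-\lambda\ell)q\\
&\ge\bigl[\pi(1+\lambda\mu)-\Pi+(\Pi-\lambda\ell)(1-\pi/\Pi)\bigr]M=\lambda\pi\mu(1-\tau)M.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of the main result (Theorem~\ref{main})}
Apply Lemma~\ref{round} with $\lambda'=\lambda$. For (a), use \eqref{d1} with $\lambda=0$ and then the PL inequality. For (b), use \eqref{d3}. The last assertion follows from $\ell(R-1)/\mu=\Pi\tau$.\qed

\subsection{Proof of Corollary~\ref{cor}}
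In case (a), put $\hat\lambda=0$, $Y=\mathcal E\Gamma$ and $P=A=1$. In case (b), put
\[
\hat\lambda=\frac{R-1}{u\mu},\qquad Y=\frac{u\Gamma}{1-\tau},\qquad P=e^{4\tau/u},\qquad A=(1+e(R-1)\kappa)^\theta .
\]
This $\hat\lambda$ is allowed in Theorem~\ref{main}(b), because $u<1$ and $\ell\hat\lambda=\Pi\tau/u$. In both cases $\mathcal E\Gamma=P[A(Y+\Gamma)-\Gamma]$. Define
\begin{equation}\label{consts}
\begin{gathered}
K_1=30\Pi^2\Lambda L(2+\hat\lambda L),\qquad K_0=K_1(Y+\Gamma)+15\Pi\Lambda\sigma^2/E,\\
\gamma=8K_1/a^2,\qquad V_0=\max\{\gamma\Delta(w_0),16K_0/a^2\},\qquad V=8PAV_0 .
\end{gathered}
\end{equation}
Since $a\le\Pi\mu$, we have $K_1\ge60a^2$ and $\gamma\ge480$, and the stated schedule is admissible.

\paragraph{Bound for the envelope}
Let $x_t=(\Ex M_{\hat\lambda}(w_t)-Y)_+$. By \eqref{e2}, $\varepsilon_t:=h_t^2\,\Ex\,\Xi(w_t)\le h_t^2(K_1x_t+K_0)$. Theorem~\ref{main} gives
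\[
x_{t+1}\le(1-ah_t+K_1h_t^2)x_t+K_0h_t^2 .
\]
So $x_t\to0$ for every admissible schedule. For the stated schedule $K_1h_t\le a/2$, and induction gives $x_t\le V_0/(t+\gamma)$. Then $\varepsilon_t\le3V_0/(t+\gamma)^2$. This proves case (a).

\paragraph{Bound for the last model in case (b)}
Fix $T$, and represent the rounds by consecutive time intervals of lengths $h_t$. Define a continuous function $\lambda(\cdot)$ backwards in time. It is $0$ at the end of round $T-1$. It grows at speed $\bar\pi$ below $1/(\theta L)$ and at speed $2\bar\pi$ above, and it stays constant once it reaches $\hat\lambda$. Let $\lambda_t$ be its value at the start of round $t$. Let $t_0$ be the last $t$ with $\lambda_t=\hat\lambda$, or $0$ if there is none.

In round $t$, take \eqref{d1}, \eqref{d2} and \eqref{d3} at $\lambda=\lambda_t$. Multiply them by the times spent at speeds $\bar\pi$, $2\bar\pi$ and $0$ respectively, add them, and insert the result in Lemma~\ref{round} with $\lambda'=\lambda_{t+1}$. The term $\frac12(\lambda_t-\lambda_{t+1})\nm g^2$ cancels. Use also $\lambda_t\nm g^2\le2M_{\lambda_t}(w_t)$ and $ah_t\le1$. For $X_t=\Ex M_{\lambda_t}(w_t)$ we obtain
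\[
X_{t+1}\le\max\{X_t,Y\}+\beta_t(X_t+\Gamma)+b_tX_t+\varepsilon_t,\qquad
\beta_t=\int_{\lambda_{t+1}}^{\lambda_t}\min\{\theta^2L,\theta/\lambda\}\,d\lambda,
\]
where $b_t=2\ell(\lambda_t-\lambda_{t+1})/\bar\pi$. We have $\sum_tb_t\le4\tau/u$. Since $\int_0^x\min\{1,1/s\}\,ds\le\log(1+ex)$ and $\theta L\hat\lambda\le(R-1)\kappa$, we also have $\exp\sum_t\beta_t\le A$.

Set $Z_{t_0}=\max\{X_{t_0},Y\}+\Gamma$ and $Z_{t+1}=(1+\beta_t)Z_t+\varepsilon_t$. Induction gives $\max\{X_t,Y\}\le(Z_t-\Gamma)\prod_{t_0\le s<t}(1+b_s)$. Therefore
\begin{equation}\label{last}
\Ex\Delta(w_T)=X_T\le\mathcal E\Gamma+PA\Bigl[(X_{t_0}-Y)_++\sum_{t_0\le t<T}\varepsilon_t\Bigr].
\end{equation}
Moreover $\sum_{t_0<t<T}h_t\le\hat\lambda/\bar\pi\le2/a$. For an admissible schedule this forces $t_0\to\infty$, and the bracket in \eqref{last} tends to $0$.

For the stated schedule it gives $T+\gamma\le e^{1/2}(t_0+1+\gamma)\le2(t_0-1+\gamma)$. Also $(X_{t_0}-Y)_+\le V_0/(t_0+\gamma)$; when $t_0=0$, this follows from $X_0\le\Delta(w_0)$. So the bracket is at most $4V_0/(t_0-1+\gamma)\le8V_0/(T+\gamma)$.\qed

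\subsection{From examples to lower bounds}\label{reduce}
All our examples have $\sigma=0$. Round $t$ is then a map $w\mapsto w-h_t\nabla F_{\alpha_t}(w)+O(h_t^2)$, uniformly on bounded sets.

Call $\bar w$ a \emph{trap} for a constant $\alpha$ if $\nabla F_\alpha(\bar w)=0$ and $F_\alpha$ is strongly convex near $\bar w$. Near a trap and for large $t$, we have $\nm{w_{t+1}-\bar w}\le(1-bh_t)\nm{w_t-\bar w}+O(h_t^2)$ with some $b>0$. So a run that is at $\bar w$ in a late enough round converges to $\bar w$. Such a run exists. Indeed, each round map differs from the identity by a map with Lipschitz constant at most $(1+\eta_t\Lambda)^E-1\le e^{1/2}-1<1$, so it is onto.

By scaling, a trap in an instance with $\Gamma\le\Gamma_0$ gives $\W\ge\Delta(\bar w)/\Gamma_0$. It gives $\W=\infty$ if $\Gamma=0<\Delta(\bar w)$. These conclusions hold for all admissible schedules, so we may multiply the losses by a constant to normalize $\mu$.

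\subsection{Proof of Theorem~\ref{threshold}}
\paragraph{Part (i): construction}
We build a narrow curved valley whose floor is a parabola, and place the trap on its side. Let $p_1=(1-\pi)/(\Pi-\pi)$, $p_2=1-p_1$ and $\alpha=(\Pi p_1,\pi p_2)$. Choose $\mu'$ with $\mu<\mu'<\ell(1/\pi-1/\Pi)$, and let $Q(y)=\mu'y^2/2$. Then, for some $b>0$,
\[
\min_y\Bigl[\Pi Q(y)+\frac\ell2(y-1)^2\Bigr]=\frac{\Pi\ell}{\Pi\mu'+\ell}\,Q(1)=\pi\bigl(Q(1)+3b\bigr).
\]
Take $\delta,\epsilon>0$ small, and choose smooth functions of one variable as follows.
\begin{itemize}
\item $m=Q$ on $[-2,2]$, $m\ge Q(2)$ elsewhere, $-\delta\le m''\le\mu'$, and $m'$ has compact support.
\item $D(1)=D'(1)=0>D''(1)$, $D\ge\frac\ell2(y-1)^2-\delta$ on $[-2,2]$, $D\ge0$ elsewhere, $-\delta\le D''\le\ell$, and $D'$ has compact support.
\item $\psi$ is convex, $\psi=0$ on $(-\infty,0]$, $\psi'=1$ on $[\epsilon,\infty)$, and $t\psi''(t)\le\delta$.
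\item $\chi(t)=t/2$ for $t\le2\epsilon$, and $\epsilon\le\chi(t)\le\min\{t/2,2\epsilon\}$ for $t\ge2\epsilon$.
\end{itemize}
For $D$, take $D''=\ell$ on $[-2,2]$ except very near $1$. Outside $[-2,2]$, bend $m$ and $D$ slowly until their slopes vanish. The function $\psi$ exists because $\int_0^\epsilon dt/t=\infty$, and it satisfies $t-\epsilon\le\psi(t)\le t_+$. For $\delta\le\pi b$ we have
\begin{equation}\label{gap}
Rm+D/\pi\ge Q(1)+2b\quad\text{everywhere}.
\end{equation}

Let $H(t)=\sqrt{1+t^2}-1$. Take $\delta'>0$ small in terms of all earlier choices. In coordinates $(X,y)$, with $m,D,Q$ evaluated at $y$, put
\begin{align*}
s&=X-p_1D,\\
J_0&=Q(1)+b-Rs-D/\pi+\delta'H(X-2\epsilon),\\
J_1&=\psi(m-s)+m-2\psi(m/2)+\delta'H\bigl(s-m+\chi(m)\bigr),\\
G_1&=\psi(s),\qquad G_2=J_1+\psi(J_0-J_1)+(Q-m)+(|X|-B)_+^2 .
\end{align*}
The \emph{valley} is the curve $s=m-\chi(m)$. We take $B>2\epsilon$ so large that the valley lies in $|X|<B$. The clients are $F_i(x,y)=G_i(Kx,y)/p_i$, with $K$ chosen last. They are nonnegative, since $J_1\ge0$ and $Q-m$ is convex and nonnegative. Their gradients are Lipschitz, since $s,J_0,J_1$ have bounded first and second derivatives.

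\paragraph{Part (i): weak convexity}
Call a function \emph{$a$-convex} if adding $ay^2/2$ makes it convex. This property is unchanged by the substitution $X=Kx$. The map $(t,t')\mapsto t'+\psi(t-t')$ is convex, is nondecreasing in both arguments, and commutes with adding the same number to both. So it sends a pair of $a$-convex functions to an $a$-convex function.

As $s$ and $0$ are $p_1\ell$-convex, so is $G_1$. As $Rs+D/\pi=RX+p_2D$, the function $J_0$ is $p_2\ell$-convex. From $m\ge0$ and $m''\le\mu'$ we get $m'^2\le2\mu'm$, and hence
\[
\bigl(m-2\psi(m/2)\bigr)''=\bigl(1-\psi'(m/2)\bigr)m''-\tfrac12\psi''(m/2)m'^2\ge-\delta-2\mu'\delta .
\]
Thus $J_1$ is $(3\delta+2\mu'\delta+O(\delta'))$-convex, and so it is $p_2\ell$-convex for small $\delta,\delta'$. Therefore $G_2$ is $p_2\ell$-convex, and both clients satisfy Assumption~\ref{weak}.

\paragraph{Part (i): the PL inequality}
Let $G=G_1+G_2$. Convexity gives $\psi(s)+\psi(m-s)\ge2\psi(m/2)$, so $G\ge Q$. On the valley this convexity inequality is an equality, because either $s=m/2$ or both $s$ and $m-s$ are at least $\epsilon$. Also, by \eqref{gap}, $J_0\le-b+2R\epsilon+O(\delta')<0\le J_1$ there. Hence on the valley $G=Q$, and so $\nabla G=(0,Q')$. At $y=0$ this gives $F^\star=\Gamma=0$.

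The derivative $G_{XX}$ is bounded below by a positive constant. For $|X|>B$ this comes from the last term of $G_2$. For $|X|<B$ it comes from the $H$ terms in $J_0$ and $J_1$, whose arguments are bounded there. So the horizontal distance to the valley is $O(|G_X|)$. It follows that $G-Q=O(G_X^2)$ and $|G_y-Q'|=O(|G_X|)$. As $\mu<\mu'$, Young's inequality gives, for large $K$,
\[
2\mu G\le\frac\mu{\mu'}Q'^2+O(G_X^2)\le G_y^2+K^2G_X^2=\nm{\nabla F}^2 .
\]

\paragraph{Part (i): the trap}
At $(X,y)=(2\epsilon,1)$ we have $s=2\epsilon$ and $J_0-J_1\ge b-2(R+1)\epsilon-O(\delta')>\epsilon$. Near this point, therefore,
\[
\Pi G_1+\pi G_2=\text{const}+\Pi s+\pi J_0=\text{const}-D(y)+\pi\delta'H(X-2\epsilon).
\]
So the point is a trap, and $\Delta\ge Q(1)>0$ there. Finally, if $R>1+\mu/\ell$, choosing $\Pi$ close to $1$ and $\pi=\Pi/R$ gives $\tau>1$. Together with \eqref{safe}, this proves the limit of $R^\star$.

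\paragraph{Part (ii)}
The upper bound is Corollary~\ref{cor}(a). For the lower bound, fix $0<\vartheta<\min\{\theta,\kappa^{-1/2}\}$. Let $p_1=(1-\vartheta)/2>1/4$, $p_2=1-p_1$ and $F(x)=1+\mu x^2/2$. Define $b>0$ by $Lb^2/2=1/(1-\vartheta^2\kappa)$, and let $x_0=\vartheta\kappa b$. Then $F(x_0)=Lb^2/2$ and $F'(x_0)=\vartheta Lb$. Put
\[
F_2=\tfrac L2(x-x_0+b)_+^2\ \text{ for }x\le x_0,\qquad F_1=\tfrac L2(x_0+b-x)_+^2\ \text{ for }x\ge x_0 .
\]
On each half-line, define the other client by $p_1F_1+p_2F_2=F$. Both clients are $C^1$, with second derivatives in $[-3L,L]$. The client $F_1$ is concave on $[x_0-b,x_0]$ and positive at the endpoints, and the same holds for $F_2$ on $[x_0,x_0+b]$. Hence both are nonnegative, and $\Gamma\le1$.

Take $\alpha\propto(Rp_1,p_2)$. Then $F_\alpha\propto F+(R-1)p_1F_1$ is strongly convex on $[x_0,x_0+b]$. Its derivative is negative at $x_0$, because $R>p_2/p_1$, and positive at $x_0+b$. So there is a trap with $\Delta\ge\Delta(x_0)=\vartheta^2\kappa/(1-\vartheta^2\kappa)$. Now let $\vartheta$ increase to $\min\{\theta,\kappa^{-1/2}\}$.

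\paragraph{Part (iii)}
We first prove that
\begin{equation}\label{twist}
\W\ge c\,\omega\ \text{ if }\min\{\ell,L\}\ge C\mu,\qquad\qquad\W=\infty\ \text{ if }\omega\ge C .
\end{equation}
Fix a smooth cutoff $0\le\chi\le1$ on $\mathbb R^2$, supported in the unit disc and equal to $1$ near $0$. Rotate each circle centred at $0$ by an angle that depends smoothly on its radius: a quarter turn for small radii, and zero for radii at least $1/2$. This is a diffeomorphism, so its second coordinate has no critical point. Add $\epsilon(x^2+y^2)\chi$ to that coordinate, with a small absolute $\epsilon>0$, and call the result $U$. Then $U=y$ outside the unit disc, $U=x+\epsilon(x^2+y^2)$ near $0$, $|U-y|\le3$, and $c_0:=\inf\nm{\nabla U}^2\in(0,1]$. Normalize $\mu=c_0$.

Let $\bar w=(0,1)$, $0<\delta\le1/12$ and $K\ge1$. For $w=(x,y)$, put
\[
u=1+\delta\,U\Bigl(\frac{w-\bar w}\delta\Bigr),\qquad F=\frac{u^2}2+\frac K2(|x|-\delta)_+^2,\qquad\phi=\frac x\theta\,\chi\Bigl(\frac{\theta(w-\bar w)}\delta\Bigr).
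\]
The clients are $F\pm\phi$, each of mass $1/2$. Since $u=y$ wherever $|x|>\delta$, the two terms of $F$ have orthogonal gradients. So $F$ is $c_0$-PL, with $F^\star=0$. The Hessians of $u^2/2\pm\phi$ have norm at most $C_1/\delta$, with $C_1$ absolute. Thus the assumptions hold with $K=L/2$ and $\delta=2C_1/\min\{\ell,L\}$, provided that $\min\{\ell,L\}\ge C\mu$.

The coefficients $(1\mp\theta)/2$ give $F_\alpha=u^2/2-x$ near $\bar w$. Hence $\bar w$ is a trap, with $\Delta(\bar w)=1/2$. Minimizing $\frac K2(|x|-\delta)_+^2-|x|/\theta$ shows that
\[
F\pm\phi\ge\frac{u^2}2-\Gamma_0,\qquad\Gamma_0:=\frac\delta\theta+\frac1{2K\theta^2}\le\frac C\omega .
\]
So $\Gamma\le\Gamma_0$, which proves the first half of \eqref{twist}. If $\omega$ is large, then $\min\{\ell,L\}/\mu\ge\omega$ is large and $\Gamma_0\le1/32$. On the support of $\phi$ we then have $u\ge1-\delta/\theta-3\delta\ge1/2$. Both clients are therefore nonnegative, and $\Gamma=0$. This proves the second half.

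Now take $C\ge1$ from \eqref{twist}, $\kappa\ge4C^2$ and $\theta=C\max\{\mu/\ell,\kappa^{-1/2}\}$. If $\theta\le1/2$, then \eqref{twist} gives $R^\star-1\le4\theta$.

Otherwise $\mu/\ell>1/(2C)$. Fix a smooth $\varphi$ supported in $[1/2,2]$, with $0\le\varphi\le x^2$, $|\varphi''|\le1$ and $\varphi'(1)<0\le\varphi''(1)$. Let $b=\min\{1,\ell/\mu\}$. Take the clients $\mu b\varphi$ and $\mu(x^2-b\varphi)$, each of mass $1/2$. They satisfy the assumptions with $\Gamma=0$. For $\alpha\propto(R,1)$ we get $F_\alpha\propto x^2+(R-1)b\varphi$. This has a trap at $1$ when $R-1=2/(b|\varphi'(1)|)=O(\mu/\ell)$.\qed

\subsection{Proof of Theorem~\ref{order}}
We may assume $\theta>0$. The claim $\W=\infty$ is part of \eqref{twist}.

\paragraph{Upper bound}
Let $\omega\le1/(4R)$. If $\omega=\theta^2\kappa$ or $\theta\kappa\le1/2$, Corollary~\ref{cor}(a) gives $\W\le2\theta^2\kappa\le2\omega+4\Psi$. Otherwise $\tau\le2R\omega\le1/2$ and $\theta\le C\Psi$. By concavity, $A=(1+e(R+1)\theta\kappa)^\theta$ satisfies $A-1\le e(R+1)\Psi$. So Corollary~\ref{cor}(b) gives
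$\W\le e^4[3(A-1)+2(\theta+2R\omega)]\le CR(\omega+\Psi)$.

\paragraph{Lower bound}
Let $F(x)=\frac\mu2x^2+\frac{L-\mu}2(|x|-\theta/\mu)_+^2$, and take the convex clients $F\pm x$, each of mass $1/2$. The coefficients $(1\mp\theta)/2$ have a trap at $\theta/\mu$, where $\Delta=\theta^2/(2\mu)$. Since $F\ge\frac L2(|x|-\theta/\mu)_+^2$, we have $\Gamma\le\theta/\mu+1/(2L)$. Thus
\begin{equation}\label{base}
\W\ge\tfrac13\min\{\theta,\theta^2\kappa\}.
\end{equation}
This gives $\W\ge c\omega$ when $\min\{\ell,L\}<C\mu$, and \eqref{twist} covers the other case. For the term $\Psi$ we use the following lemma, proved in the next subsection.

\begin{lemma}\label{convex}
Let $Z=\min\{\theta\kappa,2^{1/\theta}\}$. For an absolute $c\in(0,1/2)$ and every $\ell\ge0$,
\[
\W\ge c\bigl[(c\theta^4\kappa)^\theta-1\bigr]\qquad\text{and}\qquad\W\ge c\bigl[(cZ)^\theta-1\bigr].
\]
\end{lemma}

We have $\theta^\theta\ge e^{-1/e}$ and $(\theta\kappa)^\theta\ge\Psi$. So the first bound is at least a constant times $\Psi$ once $\Psi$ exceeds a large absolute constant. Below that constant, $\Psi=O(\Psi_0)$, where $\Psi_0=\min\{1,\theta\log(1+\theta\kappa)\}$. If $Z\ge c^{-2}$, the second bound is at least $\frac c2\theta\log Z$, which is at least a constant times $\Psi_0$. If $Z<c^{-2}$, then either $\theta\kappa$ or $1/\theta$ is bounded by an absolute constant, and \eqref{base} suffices.\qed

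\subsection{Proof of Lemma~\ref{convex}}
We take $\pi=1-\theta$ and $\Pi=1+\theta$. We construct a polygon along which the loss grows, and then convex clients and coefficients that follow it.

\paragraph{Step 1: a curve}
Let $r_0\ge4$ be an integer, to be fixed in Step 2. Until then, implied constants do not depend on $r_0$. For $u\ge u_0:=e^{r_0}$, write $r=\log u$ and $\varphi(u)=u(1+r_0^2/r^2)$. Define $m$ by $m(u_0)=1$ and $m'=-\theta m/\varphi$. Then
\[
(u_0/u)^\theta\le m(u)\le(u_0^2/u)^\theta,\qquad m''=\frac{\theta(\theta+\varphi')m}{\varphi^2},\qquad\frac{r_0^2}{2r^2}\le\varphi'-1\le1 .
\]
Put $A=-\Pi m'$, $a=\sqrt{-A'}$ and $q=2A^2/a^2=2\Pi\theta m/(\theta+\varphi')$. It follows that
\begin{equation}\label{q}
\tfrac12uA(u)\le q(u)\le2\theta m(u)-\frac{r_0^2}{3r^2}\,\theta m(u).
\end{equation}
For $u_0\le u\le U$, define a point of $\mathbb R\oplus L^2(u_0,U)$ by
\[
W(u)=\Bigl(\sqrt{A(U)}\,u,\ \ v\mapsto\bigl[2A(v)/a(v)-a(v)(v-u)\bigr]\mathbf 1_{v>u}\Bigr).
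\]
For $u<s$, integration by parts gives $\frac12\nm{W(u)-W(s)}^2=\int_u^s[q(v)-A(v)(v-u)]\,dv$. Hence
\[
J(u,s):=-\partial_u\tfrac12\nm{W(u)-W(s)}^2=
\begin{cases}q(u)+\Pi(m(s)-m(u)),&s>u,\\-q(u)+A(u)(u-s),&s<u.\end{cases}
\]
By \eqref{q}, in both cases
\begin{equation}\label{J}
J(u,s)\le q(u)-\Pi m(u)+\Pi\min\{m(u),m(s)\}.
\end{equation}

\paragraph{Step 2: a polygon}
Indices range over $j_0:=r_0^5\le j\le n$, where $n>j_0$. Let $r_j=j^{1/5}$, $x_j=r_j^3$, $\mathsf u(x)=\exp(x^{1/3})$ and $U=\mathsf u(x_n+1)$. With $\zeta$ uniform on $[0,1]$, put
\[
S_j=\mathsf u(x_j+\zeta),\quad\xi_j=\Ex W(S_j),\quad m_j=\Ex\,m(S_j),\quad\delta_j=\theta m_j/r_j^2,\quad d_j=\Ex S_{j+1}-\Ex S_j .
\]
Then $x_{j+1}-x_j\asymp r_j^{-2}$ and $d_j=\int_{x_j}^{x_{j+1}}[\mathsf u(x+1)-\mathsf u(x)]\,dx\asymp e^{r_j}r_j^{-4}$. Also $m_{j+1}\le m_j\le2m_{j+1}$. For $j<n$ we have $\xi_j-\xi_{j+1}=\int_{x_j}^{x_{j+1}}[W(\mathsf u(x))-W(\mathsf u(x+1))]\,dx$. Polarization gives
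\begin{equation}\label{pol}
\ip{\xi_j-\xi_{j+1}}{\xi_j-\xi_l}=\int_{x_j}^{x_{j+1}}\!\int_{\mathsf u(x)}^{\mathsf u(x+1)}\Ex\bigl[J(u,S_l)-J(u,S_j)\bigr]\,du\,dx .
\end{equation}
The domain has area $d_j$. On it, and on the range of $S_j$, the variable $r$ stays within $O(r_j^{-2})$ of $r_j$. So $m$ and $q$ vary there by $O(\delta_j)$. By \eqref{q}, \eqref{J} and Jensen's inequality,
\[
\Ex J(u,S_l)\le\Pi\min\{m_j,m_l\}-\pi m_j-\tfrac13r_0^2\delta_j+O(\delta_j).
\]
Next, $J(u,S_j)=q(e^{r_j})\operatorname{sgn}(S_j-u)+O(\delta_j)$. Substitute $u=\mathsf u(x+\zeta')$ with $\zeta'\in[0,1]$. The Jacobian is constant up to a factor $1+O(r_j^{-2})$, and $\operatorname{sgn}(x_j+\zeta-x-\zeta')$ has mean $O(r_j^{-2})$ for independent uniform $\zeta,\zeta'$. So $J(u,S_j)$ contributes $O(d_j\delta_j)$ to \eqref{pol}.

Adjoin new orthonormal vectors $e_j$ to the span of the $\xi_j$. Put
\[
\epsilon_j=\sqrt{d_j\delta_j},\qquad w^j=\xi_j+\epsilon_je_j,\qquad v^j=(w^j-w^{j+1})/d_j .
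\]
The new coordinates add at most $\epsilon_j^2+\epsilon_{j+1}^2=O(d_j\delta_j)$ to \eqref{pol}. Now fix $r_0$ as a large absolute constant. We obtain
\begin{equation}\label{poly}
\ip{v^j}{w^j-w^l}\le\Pi\min\{m_j,m_l\}-\pi m_j-\delta_j\qquad\text{for all $l$ and all $j<n$}.
\end{equation}
Let $g_j=m_j/\epsilon_j$. The definitions, and \eqref{poly} with $l=j+1$, give
\begin{equation}\label{sums}
\frac{m_j}{\epsilon_j^2}=\frac{r_j^2}{\theta d_j},\qquad g_j\le\frac{r_j}{\sqrt{\theta d_j}},\qquad\nm{v^j}^2\le\frac{2\theta m_{j+1}}{d_j},\qquad\sum_j\frac{j^5}{\sqrt{d_j}}\le C .
\end{equation}

\paragraph{Step 3: the clients}
We treat two cases, with $C_1$ a large absolute constant. In case A, $K=C_1/\theta^4$. In case B, $K=C_1/\theta$ and $U\le2^{1/\theta}$, so that $m_n\ge1/2$.

From now on, a subscript $i$ on a vector denotes its coordinate along $e_i$. Let $p_i=i^{-2}$, and let $B$ be the diagonal map with entries $B_i=(i^2+\Pi)/K$. Put
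\[
s^j=\sum_i\frac{\min\{2m_j,m_i\}}{\epsilon_i}\,e_i,\qquad c^j=w^j+Bs^j,\qquad\mathcal C=\operatorname{conv}\{c^j\}.
\]
In case B all the $s^j$ are equal. Define $\psi_i$ by $\psi_i(0)=0$ and $\psi_i'(y)=\min\{Kp_iy,g_i\}$. The clients are
\[
F_0(w)=\tfrac K2\operatorname{dist}(w,\mathcal C)^2,\qquad F_i(w)=F_0(w)+\psi_i(w_i)/p_i ,
\]
where client $0$ has the remaining mass $p_0\ge1/2$. They are convex, nonnegative and $2K$-smooth. For any $k_i\in[\pi,\Pi]$, set $\alpha^i=k_ip_i$ and give the rest to client $0$. Then \eqref{weights} holds and $F_\alpha=F_0+\sum_ik_i\psi_i$.

\paragraph{Step 4: the PL inequality}
Let $s^\star=\sum_i\min\{g_i,Kp_ic_i^n/(1+p_i)\}\,e_i$ and $w^\star=c^n-s^\star/K$. Then $\psi_i'(w_i^\star)=s_i^\star$ and $s_i^n\le s_i^\star\le(1+\theta)s_i^n$, with $s_n^\star=g_n$. Therefore
\[
\ip{s^\star}{c^l-c^n}\ge b_l:=\min\{m_l-m_n,\ m_n\}.
\]
We claim that $\nm{c^l-c^n}^2\le CUb_l$. Let $D_l=\sum_{j=l}^{n-1}d_j\le U$. By \eqref{poly},
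\[
\nm{w^l-w^n}^2\le2\sum_{j=l}^{n-1}d_j\ip{v^j}{w^j-w^n}\le4\theta m_nD_l ,
\]
while $m_l-m_n\ge|m'(U)|D_l\ge c\theta m_nD_l/U$. So $\nm{w^l-w^n}^2\le CUb_l$. Next, $(s_i^l-s_i^n)^2\le2(m_l-m_n)m_i/\epsilon_i^2$, so \eqref{sums} gives $\nm{B(s^l-s^n)}^2\le C(m_l-m_n)$. As $m_l\le1\le Um_n$, the claim follows.

By convexity, $\nm{y-c^n}^2\le CU\ip{s^\star}{y-c^n}$ for all $y\in\mathcal C$. Let $y$ be the projection of $w$ on $\mathcal C$. Convexity of the $\psi_i$ and $F_0(w^\star)\le\nm{s^\star}^2/(2K)$ give
\[
F(w)-F(w^\star)\ge\tfrac K2\nm{w-y+s^\star/K}^2+\ip{s^\star}{y-c^n}\ge\frac cU\nm{w-w^\star}^2 .
\]
So $w^\star$ minimizes $F$. Since $\Delta(w)\le\nm{\nabla F(w)}\nm{w-w^\star}$, the function $F$ is PL with constant $c/U$.

\paragraph{Step 5: the coefficients}
We work in continuous time. Stage $j$ lasts for time $d_j$, and the stages run in the order $j=n-1,\dots,j_0$. During stage $j$, let $(\bar w,s)$ move linearly from $(w^{j+1},s^{j+1})$ to $(w^j,s^j)$. Then $s_i=g_i$ for $i\ge j$, and $\epsilon_ls_l\ge\min\{m_j,m_l\}$ for all $l$.

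Take $k_j=\pi$, and $k_i=\Pi$ for $i\ne j,j+1$. We choose $k_{j+1}\in[\pi,\Pi]$ below. Put $\nu=-v^j-\sum_ik_is_ie_i$. Then $-\nu_i\le\Pi s_i$ for all $i$, with equality for $i\ne j,j+1$. Here we used $v^j_j=\delta_j/\epsilon_j\le\theta g_j$ and $v^j_{j+1}<0$. For $l\ne j$,
\begin{equation}\label{normal}
\ip\nu{c^l-c^j}=\ip{v^j}{w^j-w^l}+\pi m_j-k_l\epsilon_ls_l+\rho_l,\qquad\rho_l:=\ip\nu{B(s^l-s^j)} .
\end{equation}

We show that $\rho_l\le\delta_j$. In case B, $\rho_l=0$. For $l<j$, the vector $s^l-s^j$ is nonnegative and supported on $i<j$, so $\rho_l\le0$. It remains to treat $l>j$ in case A. For $i<j$ we have $m_j/m_i\le Ce^{-\theta(r_j-r_i)}$. Hence $\min\{1,m_j/m_i\}\le Cr_i^2/(\theta r_j)^2$ for all $i$. By \eqref{sums},
\[
\rho_l\le2\sum_iB_i(s_i^j)^2\le\frac{C\delta_j}{K\theta^4}\sum_i\frac{i^2r_i^4}{d_i}\le\delta_j .
\]

The vector $s^j-s^{j+1}$ is nonnegative and supported on $i<j$. So $\rho_{j+1}$ is nonnegative, affine in time, and independent of $k_{j+1}$. Define
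\[
k_{j+1}=\bigl(d_j\nm{v^j}^2+\pi m_j+\rho_{j+1}\bigr)/m_{j+1}.
\]
By \eqref{poly}, this lies in $[\pi,\Pi]$. Now \eqref{normal} vanishes for $l=j+1$, and by \eqref{poly} it is nonpositive for every other $l$. Thus $\nu$ is an outer normal to $\mathcal C$ at $\bar w+Bs$.

Put $z=\bar w+Bs+\nu/K$, so that $\nabla F_0(z)=\nu$. We have $z_i=s_i/(Kp_i)$ for $i\ne j,j+1$, and $z_i\ge g_i/(Kp_i)$ for $i=j,j+1$. Hence $\psi_i'(z_i)=s_i$ for all $i$, and
\[
-\nabla F_\alpha(z)=v^j=\dot{\bar w},\qquad\nm{\nabla F(z)}=\nm{\nu+s}\le\nm{v^j}+\theta\nm s\le C\sqrt\theta .
\]

\paragraph{Step 6: the loss}
Substituting $z$ in $F$ gives
\[
F(z)=\ip s{\bar w}+\frac{\nm{\nu+s}^2}{2K}+\frac1K\sum_i\Bigl(\frac1{2p_i}+\Pi-\frac12\Bigr)s_i^2 .
\]
The first term goes from $m_n$ to $m_{j_0}$, and the last is nondecreasing in time. So $\Delta(z_{\rm end})\ge m_{j_0}-m_n-C\theta/K$. At the start, $s_i^2\le2m_nm_i/\epsilon_i^2$. So \eqref{sums} gives $\Gamma\le F^\star\le F(z_{\rm start})\le Cm_n$.

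Let $w$ solve $\dot w=-\nabla F_\alpha(w)$ from $w^\star$, with the coefficients of Step 5. Each $\nabla F_\alpha$ is monotone. Hence $\nm{w_{\rm end}-z_{\rm end}}$ is at most $\nm{w^\star-z_{\rm start}}$ plus the total variation of $Bs+\nu/K$, including jumps. The first quantity is at most $C\sqrt\theta/K$. For the second, note that each $k_i$ has variation at most $8\theta$, and each $s_i$ is monotone (constant in case B). By \eqref{sums}, the variation is at most $C/(K\sqrt\theta)$ in case A and at most $C\sqrt\theta/K$ in case B.

So $\nm{w_{\rm end}-z_{\rm end}}\le C\theta^{3/2}/C_1$. Use convexity of $F$, the bound on $\nabla F(z)$, and $m_{j_0}\ge1-\theta/4$. For large $C_1$,
\[
\Delta(w_{\rm end})\ge1-\theta/2-m_n\ge2^{-\theta}-m_n .
\]

The protocol approaches this loss infinitely often. Indeed, with $\alpha=p$ it converges to $w^\star$, by Corollary~\ref{cor}(a) and Step 4. From a late round near $w^\star$, use the coefficients of Step 5, sampled at the partial sums of the $h_t$. They are piecewise continuous in time. So the expansion in Section~\ref{reduce} and Gronwall's inequality bring the iterate as close to $w_{\rm end}$ as we wish. Alternate these two phases with increasing accuracy.

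Since $m_n\le(C/U)^\theta$ and $\Gamma\le Cm_n$, we conclude that $\W\ge c[(cU)^\theta-1]$ whenever $\kappa\ge CKU$. As $n$ varies, the values of $U$ start at an absolute constant and have bounded consecutive ratios. So we may take $U$ of order $\theta^4\kappa$ in case A and of order $Z$ in case B. If no $n$ is available, the corresponding bound is negative for small $c$ and holds trivially.\qed

\end{document}
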